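\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newcommand\R{\mathbb{R}}
\newcommand\PP{\mathbb{P}}
\newcommand\B{\mathbb{B}}
\newcommand\cO{\mathcal{O}}

\title{On polynomial and regular parameterizations of semialgebraic sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two open problems of real algebraic geometry ask which subsets of $\R^n$ are regular images of a Euclidean space, and which are polynomial images of a closed ball. We solve both for semialgebraic sets with nonempty interior, by padding local parameterizations with terms that leave their fit unchanged. Such a set is a regular image of $\R^{n+1}$ exactly when it is connected by analytic paths, and a polynomial image of the $n$-dimensional ball exactly when it is also compact. It follows that every semialgebraic norm is a power of the ridge penalty of a polynomial model with one extra parameter.
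\end{abstract}

\noindent\textbf{Keywords:} overparameterization $\cdot$ semialgebraic sets $\cdot$ polynomial and regular images

\section{Definitions}
Suppose the coefficient vector $\xi\in\R^n$ of a model is confined to a \emph{semialgebraic} set $S$. This means that membership in $S$ is decided by the signs of finitely many nonzero polynomials $g_1,\dots,g_L$. A rational map is \emph{regular} on a set if it can be written with denominators that have no zeros there. Writing $\B_m$ for the closed unit ball of $\R^m$, we ask when there are $m$ and $\Phi$ with
\begin{align}
S&=\Phi(\R^m), &&\Phi \text{ regular on } \R^m, \label{eq:regular}\\
\text{or}\quad S&=\Phi(\B_m), &&\Phi \text{ polynomial}. \label{eq:ball}
\end{align}
Taking images of segments shows that $S$ must be \emph{connected by analytic paths}: any two of its points are joined by a real analytic map $[0,1]\to S$. In Equation (\ref{eq:ball}), $S$ must also be compact.

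Problem (\ref{eq:regular}) goes back to a question raised by Gamboa in 1990; see \citet{FG}. It has been solved for one-dimensional sets \citep{F14} and for special families, such as convex polyhedra and their interiors \citep{FGU}. Problem (\ref{eq:ball}) was taken up by \citet{FU}, after \citet{KPS} studied planar images of $\B_3$. Fernando and Ueno proved that the necessary conditions suffice for finite unions of $n$-dimensional convex polytopes, with $m=n$, and for finite unions of certain other ``bricks'', with $m=n+1$. Full characterizations are known when $\Phi$ is only required to be a Nash map, that is, analytic and semialgebraic \citep{F18,CF}. To our knowledge, which may miss very recent preprints, both problems have remained open for sets with general algebraic boundaries.

Our reading of Problem (\ref{eq:ball}) in terms of penalties follows \citet{TF}. They turn a nonstandard penalty, the UBIC, into the standard BIC by giving the model redundant terms that do not alter its fit. Equation (\ref{eq:ball}) makes the same request for the Euclidean norm, since it turns the constraint $\xi\in S$ into the ridge constraint $\|\theta\|\le1$. In our proof, a redundant coordinate lets us fit the boundary of $S$ exactly, and redundant terms then enforce the constraint without disturbing that fit. The proof borrows two ideas. Cutting $S$ into orthants by resolution of singularities is used by \citet{F18} and \citet{CF}. Visiting several pieces along one variable, with polynomial approximation that preserves Taylor expansions where the pieces meet, is due to \citet{FU}.

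Smooth divisors on an $n$-dimensional variety \emph{cross normally} if, at every complex point, the equations of those passing through it are part of a coordinate system. In particular, at most $n$ of them pass through any point. We use the following theorem of \citet{H}. For a hypersurface $\Delta\subset\PP^n$ defined over $\R$, there are a smooth projective variety $M$ and a birational morphism $\pi:M\to\PP^n$, both defined over $\R$, such that $\pi$ is an isomorphism over $\PP^n\setminus\Delta$ and the components of $\pi^{-1}(\Delta)$ are smooth divisors crossing normally.

For a closed cube $C$, let $\cO(C)$ be the ring of real rational functions regular on $C$. We call $G\in\cO(C)[y]$ \emph{separable} if it is monic and the complex roots of $G(x,\cdot)$ are simple for every $x\in C$. If two elements of $\cO(C)[y]$, one of them monic, have no common complex root for any $x\in C$, then their resultant is a unit of $\cO(C)$, so they generate the unit ideal. In particular, $\partial_yG$ is invertible modulo a separable $G$.

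\section{Main proof (From analytic paths to polynomial maps)}
Let $S\subset\R^n$ be semialgebraic, with nonempty interior, and connected by analytic paths. Until the last step we also assume that $S$ is bounded. We will construct polynomial maps with
\begin{equation}\label{eq:goal}
\Phi\big((0,1]^{n+1}\big)=S,\qquad\text{and}\qquad \Phi'\big([0,1]^{n}\big)=S\ \text{ if $S$ is closed}.
\end{equation}

Put $g=g_1\cdots g_L$ and $U=\{\xi\in S: g(\xi)\ne0\}$. Then $U$ is a nonempty union of connected components of $\{g\neq0\}$. An analytic path that starts in $U$ meets $\{g=0\}$ at finitely many times, so $U$ is dense in $S$. Since $g$ is Lipschitz on bounded sets, there is $\kappa>0$ such that
\begin{equation}\label{eq:margin}
\xi\in U,\quad \|\xi'-\xi\|\le\kappa|g(\xi)|\quad\Longrightarrow\quad \xi'\in U.
\end{equation}
Indeed, for small $\kappa$ the polynomial $g$ has no zero on the segment from $\xi$ to $\xi'$.

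\paragraph{Charts.}
We first find finitely many maps $\psi$ into $\R^n$, analytic near $[0,2]^n$, with the following properties.
\begin{itemize}
\item[(C1)] Each $g_l\circ\psi$, and $\det D\psi$, is a monomial times a nowhere vanishing analytic function.
\item[(C2)] The components of $\psi$ lie in $\cO([0,2]^n)[\eta]$, where $\eta$ is a real analytic function with $G(t,\eta(t))=0$ for some separable $G$.
\item[(C3)] $\psi((0,2]^n)\subset U$, and the sets $\psi([0,\frac12]^n)$ together cover $S$.
\end{itemize}

Apply Hironaka's theorem to the union $\Delta$ of $\{g=0\}$ and the hyperplane at infinity $H_\infty$. Let $K$ be the closure of $\pi^{-1}(U)$ in the compact manifold $M(\R)$. Then $S\subset\pi(K)=\overline U\subset\R^n$. Fix $a\in K$, and let $D_1,\dots,D_e$ be the components of $\pi^{-1}(\Delta)$ through $a$. The set $\pi^{-1}(H_\infty)$ is a union of other components.

We enlarge this family of divisors by Bertini's theorem. All general choices can be made over $\R$, since real points are Zariski dense in a real linear system. First add general hyperplane sections $D_{e+1},\dots,D_n$ through $a$. Normal crossings persist, because these systems have no base point other than $a$, and their tangent hyperplanes at $a$ are general. Next take a very ample line bundle $\mathcal L$ such that every $\mathcal L(-D_i)$ is very ample, and add a general member $H_i$ of each $|\mathcal L(-D_i)|$. The whole family still crosses normally.

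Let $\sigma_i$ be a section of $\mathcal L$ with divisor $D_i+H_i$. A common complex zero of $\sigma_1,\dots,\sigma_n$ lies on $D_i$ or $H_i$ for each $i$. This accounts for $n$ members of the family, so it lies on no other. Hence the $\sigma_i$ give local coordinates at each common zero. These zeros are therefore finite in number; they include $a$, and none lies over $H_\infty$. Choose a real section $\sigma_0$ that vanishes at none of them. The morphism
\[
\tau=(\sigma_0:\dots:\sigma_n):M\longrightarrow\PP^n
\]
is finite because $\mathcal L$ is ample. It is \'etale at every point over the origin $(1:0:\dots:0)$.

Let $(\cO_0,\mathfrak m)$ be the local ring of the origin, and let $\mathcal B$ be the ring of rational functions on $M$ that are regular at all points over it. Then $\mathcal B$ is a finite $\cO_0$-module and contains the affine coordinates of $\pi$. The algebra $\mathcal B/\mathfrak m\mathcal B$ is a product of copies of $\R$ and $\mathbb C$. It is thus generated by one element whose minimal polynomial, of degree $d$ say, has simple roots. Lift this element to $\eta\in\mathcal B$. By Nakayama's lemma, $1,\eta,\dots,\eta^{d-1}$ generate $\mathcal B$. So $\mathcal B=\cO_0[\eta]$, and $\eta$ is a root of a monic $G\in\cO_0[y]$ that reduces to the minimal polynomial.

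The functions $t_i=\sigma_i/\sigma_0$ are analytic coordinates on $M(\R)$ near $a$. Let $\psi$ be $\pi$ written in these coordinates. Near $a$, the complex zeros of $g_l\circ\psi$ and $\det D\psi$ lie in $\{t_1\cdots t_n=0\}$, so these functions are units times monomials. After rescaling $t$, properties (C1) and (C2) hold on $[-2,2]^n$.

Finitely many of the coordinate cubes $(-\frac12,\frac12)^n$ cover $K$. In each of them, consider all $2^n$ changes of sign of the coordinates, and keep those for which $\psi((0,2]^n)$ meets $U$. By (C1), that image then lies in $U$. Every point of $K$ is a limit of points of the open set $\pi^{-1}(U)$, and these can be taken in a single open orthant. This proves (C3).

\paragraph{Pieces.}
Let $r\ge0$ and $C=[0,1]^r$. A \emph{piece} is a map
\begin{equation}\label{eq:piece}
F(x,s)=\psi\big(\ell(x)+s^2v\big),\qquad (x,s)\in C\times[-1,1],
\end{equation}
where $\psi$ is a chart, $\ell$ is linear with $\ell(C)\subset[0,1]^n$, and $v\in(0,1]^n$. By (C3) and (C1), $F(x,s)\in U$ for $s\ne0$, and $|g(F(x,s))|\ge c|s|^{N_0}$ for some $c>0$ and $N_0$.

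The ring in (C2) is closed under differentiation, because $\partial_i\eta=-\partial_iG/\partial_yG$ and $\partial_yG$ is invertible modulo $G$. Hence every Taylor coefficient of $F$ in $s$ at $s=0$ lies in $\cO(C)[\eta\circ\ell]$. Moreover, $\eta\circ\ell$ is a root of the separable polynomial $G(\ell(x),y)$.

Let pieces $F_1,\dots,F_q$ on the same cube $C$ be given. For every large enough $N$ and every $\epsilon>0$, the next two steps produce a polynomial map $\Phi:\R^{r+1}\to\R^n$ and continuous functions $w_j:C\times[-1,1]\to(0,1]$ such that
\begin{align}
\|\Phi(x,w_j(x,s))-F_j(x,s)\|&\le\epsilon|s|^N &&\text{on } C\times[-1,1], \label{eq:fit}\\
\Phi(x,w)&\in S\cup\{F_1(x,0),\dots,F_q(x,0)\} &&\text{on } C\times[0,1]. \label{eq:inside}
\end{align}

\paragraph{A redundant coordinate.}
Write $\psi_j,\ell_j,v_j$ for the data of $F_j$. Write $\eta_j(x)$ and $G_j(x,y)$ for its root and separable polynomial over $C$. Put $Y=2(7q+3)$.

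We first move the unwanted roots of $G_j$ out of the way. By compactness, they stay at distance at least some $\delta>0$ from $\eta_j(x)$. Given $T>0$, choose a polynomial $\varphi$ with $|\eta_j-\varphi|\le1/T$ on $C$, and apply the substitution
\[
y\longmapsto 7j+T\,(y-\varphi(x))
\]
to all roots of $G_j$. This gives a new separable polynomial and a new root, which we again call $G_j$ and $\eta_j$. The ring $\cO(C)[\eta_j]$ is unchanged. Now $|\eta_j-7j|\le1$, and the other roots are at distance at least $T\delta$ from $\eta_j$. We do this for $j=1,\dots,q$ in turn. Each time we take $T$ so large that, throughout $C$, the other roots exceed in modulus both $Y$ and all roots of $G_1,\dots,G_{j-1}$.

Let $p_j=\psi_j(v_j)\in U$. Define a continuous map $f:C\times[0,Y]\to\R^n$ as follows.
\begin{itemize}
\item For $|y-\eta_j(x)|\le1$, set $f(x,y)=F_j(x,y-\eta_j(x))$.
\item As $y$ runs from $\eta_j(x)\pm1$ to $7j\pm3$, let $f$ be the image under $\psi_j$ of the affine motion from $\ell_j(x)+v_j$ to $v_j$. These values lie in $U$.
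\item For $7j+3\le y\le7j+4$ and $1\le j<q$, let $f$ be an analytic path in $S$ from $p_j$ to $p_{j+1}$, independent of $x$.
\item Set $f=p_1$ for $y\le4$, and $f=p_q$ for $y\ge7q+3$.
\end{itemize}
The connecting paths leave $U$ at a finite set $Z$ of levels $y$, all interior to their intervals. Put
\begin{equation}\label{eq:gamma}
\Gamma(x,y)=y\prod_{z\in Z}(y-z)\prod_{j=1}^qG_j(x,y).
\end{equation}
Our choices make $\Gamma$ separable. Its zeros in $C\times[0,Y]$ are exactly the disjoint \emph{sheets} $y=0$, $y=z$ for $z\in Z$, and $y=\eta_j(x)$. Near each sheet, $f$ is analytic and $|\Gamma|$ is comparable to the vertical distance from the sheet. Off the sheets, $f$ takes values in $U$.

The lower bound on $|g\circ F_j|$ controls $g\circ f$ near the sheets $y=\eta_j(x)$. At the levels in $Z$, the function $g\circ f$ depends only on $y$ and vanishes to finite order. By compactness, for every large enough $N$ there is $c_N>0$ with
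\begin{equation}\label{eq:room}
|g\circ f|\ge c_N|\Gamma|^N\qquad\text{on } C\times[0,Y].
\end{equation}

\paragraph{Redundant terms.}
We now fit $f$ to order $N$ along every sheet. Suppose $Q\in\cO(C)[y]^n$ satisfies
\[
f-Q=\alpha(x)\,(y-\eta_j(x))^i+O\big(|y-\eta_j(x)|^{i+1}\big),
\]
as $Q=0$ does for $i=0$. The Taylor coefficients of $f$ and $Q$ along this sheet lie in $\cO(C)[\eta_j]^n$, so $\alpha$ does too. Since $\partial_yG_j$ is invertible modulo $G_j$, there is $V\in\cO(C)[y]^n$ with
\[
V(x,\eta_j)=\alpha\,/\,\big(\partial_yG_j(x,\eta_j)\big)^i.
\]
Then $Q+VG_j^{\,i}$ agrees with $f$ to one more order, and we repeat up to $i=N$. On the constant sheets we simply use Taylor polynomials in $y$.

The $(N+1)$-th powers of the factors in Equation (\ref{eq:gamma}) are pairwise comaximal. The Chinese remainder theorem therefore gives a single $Q_0\in\cO(C)[y]^n$ with $f-Q_0=O(|\Gamma|^{N+1})$ near all sheets, uniformly in $x$. In particular, $Q_0(x,0)=p_1$, and $(f-Q_0)/\Gamma^N$ extends continuously to $C\times[0,Y]$.

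Let $h(x)$ be a common denominator of the coefficients of $Q_0$ and $\Gamma$, without zeros on $C$. After multiplying it by a polynomial close to $3/(2h)$, we may assume $1\le h\le2$ on $C$. Consider the overparameterized map
\begin{equation}\label{eq:padding}
Q=Q_0+(h\Gamma)^NA,
\end{equation}
where $A(x,y)$ is any polynomial map. The added terms vanish on the sheets, so the fit there does not depend on $A$. By the Weierstrass theorem, $A$ can be taken uniformly close to $(f-Q_0)/(h\Gamma)^N$. For any $\epsilon'>0$ we thus obtain
\begin{equation}\label{eq:close}
\|Q-f\|\le\epsilon'|\Gamma|^N\qquad\text{on } C\times[0,Y].
\end{equation}
Take $\epsilon'\le\kappa c_N$. Off the sheets, $Q$ takes values in $U$ by (\ref{eq:margin}) and (\ref{eq:room}). On the sheets $Q=f$, and this value is either a point of $S$ or some $F_j(x,0)$.

It remains to remove the denominator, and the redundant coordinate can absorb it. Since $hQ$ is polynomial and $Q(x,0)=p_1$, we have $Q=p_1+yQ_1(x,y)/h(x)$ with $Q_1$ polynomial. Hence
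\begin{equation}\label{eq:absorb}
\Phi(x,w)=Q\big(x,\tfrac Y2h(x)w\big)=p_1+\tfrac Y2\,w\,Q_1\big(x,\tfrac Y2h(x)w\big)
\end{equation}
is a polynomial map. For $w\in[0,1]$ the second argument stays in $[0,Y]$, which gives (\ref{eq:inside}). Set $w_j(x,s)=2(\eta_j(x)+s)/(Yh(x))$, which lies in $(0,1]$. Since $|\Gamma(x,\eta_j(x)+s)|=O(|s|)$, inequality (\ref{eq:close}) gives (\ref{eq:fit}) once $\epsilon'$ is small.

\paragraph{Covering $S$ with $n+1$ parameters.}
Take $r=n$. For $I\subset\{1,\dots,n\}$, let $\ell_I$ set the coordinates outside $I$ to zero. By (C1), each $g_l\circ\psi$ has constant sign on the face $\ell_I((0,1]^n)$. The image of this face under $\psi$ is therefore contained in $S$ or disjoint from $S$.

For each chart and each face of the first kind, take the piece with $\ell=\ell_I$ and $v=(1,\dots,1)$. By (C3), the points $F_j(x,0)$ with $x\in(0,1]^n$ make up exactly $S$. Inequality (\ref{eq:fit}) at $s=0$ shows that $\Phi$ attains all of them on $(0,1]^{n+1}$, and (\ref{eq:inside}) shows that it attains nothing else there. This is the first half of (\ref{eq:goal}).

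\paragraph{Covering a closed $S$ with $n$ parameters.}
Take $r=n-1$. For each chart and each index $i$, take the piece in which $\ell$ inserts a zero in position $i$, with $v_i=1$ and $v_k=\frac12$ for $k\ne i$. Since $F_j(x,0)\in\overline U=S$, the map $\Phi'$ built from these pieces sends $[0,1]^n$ into $S$.

By (C1), there are $\Lambda\ge2$ and an integer $b\ge1$ with the following property. For every chart, every $t\in(0,\frac12]^n$ with least coordinate $\mu$, and every $u$ with $t+u\in[0,2]^n$,
\[
\|D\psi(t)^{-1}\|\le\Lambda\mu^{-b},\qquad \|\psi(t+u)-\psi(t)-D\psi(t)u\|\le\Lambda\|u\|^2.
\]
We build $\Phi'$ with $N\ge4b$ and $\epsilon=4^{-b-1}\Lambda^{-3}$.

Let $\xi\in S$. Write $\xi=\psi(t)$ with $t\in[0,\frac12]^n$, let $\mu=t_i$ be the least coordinate, and let $F_j$ be the piece belonging to $\psi$ and $i$. If $\mu=0$, then $\xi=F_j(x,0)$ for some $x\in C$, and $\Phi'$ attains $\xi$ by (\ref{eq:fit}).

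If $\mu>0$, put $R=\mu^b/(2\Lambda^2)\le\mu/8$. For $\|u\|\le R$ we can write $t+u=\ell(x)+s^2v$ with $s=\sqrt{t_i+u_i}$. Here $0<s^2\le2\mu\le1$, and the coordinates $t_k+u_k-s^2/2$ of $x$ lie in $[0,1]$. So $\Psi(u)=\Phi'(x,w_j(x,s))$ is a continuous function of $u$, and (\ref{eq:fit}) gives $\|\Psi(u)-\psi(t+u)\|\le\epsilon(2\mu)^{2b}$. It follows that
\[
\big\|u-D\psi(t)^{-1}(\Psi(u)-\xi)\big\|\le\Lambda\mu^{-b}\big(\Lambda R^2+\epsilon(2\mu)^{2b}\big)=R .
\]
By Brouwer's theorem, the map inside the norm has a fixed point $u$, and there $\Psi(u)=\xi$. This is the second half of (\ref{eq:goal}).

\paragraph{Changing the domain.}
The Chebyshev polynomial $T_k$ maps $[-1,1]$ onto itself. For large $k$ it already maps $[-n^{-1/2},n^{-1/2}]$ onto $[-1,1]$. Applying $(1+T_k)/2$ to each coordinate therefore maps $\B_n$ onto $[0,1]^n$. Likewise, applying $\theta\mapsto1/(1+\theta^2)$ to each coordinate maps $\R^{n+1}$ regularly onto $(0,1]^{n+1}$.

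If $S$ is unbounded, let $\rho:(-1,1)^n\to\R^n$ apply $u\mapsto u/(1-u^2)$ to each coordinate. This is a regular map and an analytic diffeomorphism. The bounded set $\rho^{-1}(S)$ thus satisfies our assumptions, and we compose its parameterization with $\rho$. Together with the necessary conditions of Section 1, this establishes the main claim.

\begin{quote}\itshape
Let $S\subset\R^n$ be a semialgebraic set with nonempty interior.

(i) $S$ is a regular image of some $\R^m$ if and only if it is connected by analytic paths. In that case one can take $m=n+1$.

(ii) $S$ is a polynomial image of some $\B_m$ if and only if it is compact and connected by analytic paths. In that case one can take $m=n$.
\end{quote}

\section{Necessity of a redundant parameter for representing constraints and penalties}
The dimension $m=n$ in (ii) is the least possible, whereas (i) spends one more. The same extra parameter appears when we pass from constraints to penalties. Let $\Omega:\R^n\to[0,\infty)$ be continuous, semialgebraic, positive off the origin, and positively homogeneous of degree one. Examples are the $\ell_p$ quasi-norms with rational $p>0$. The set $S=\{\Omega\le1\}$ is compact and has nonempty interior.

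To join $\xi,\xi'\in S$, use the path $\gamma(s)=(1-s)^k\xi+s^k\xi'$. By the \L{}ojasiewicz inequality, a continuous semialgebraic function on a closed ball is H\"older with some exponent $\nu>0$ \citep{BCR}. Hence, with $c$ independent of $k$,
\[
\Omega(\gamma(s))\le(1-s)^k+c\,s^{k\nu}\le1\qquad\text{for } 0\le s\le\tfrac12 \text{ and large } k.
\]
The case $s\ge\frac12$ is symmetric. So (ii) gives $S=\Phi(\B_n)$ for a polynomial map of some degree $d\ge1$. For $\theta=(\theta_0,\theta')\in\R\times\R^n$, put
\[
P(\theta)=\|\theta\|^{2d}\,\Phi\big(2\theta_0\theta'/\|\theta\|^2\big).
\]
This is a homogeneous polynomial map. It sends the sphere of radius $R$ onto $R^{2d}S$, because $2\theta_0\theta'$ maps the unit sphere onto $\B_n$. Therefore
\begin{equation}\label{eq:ridge}
\Omega(\xi)^{1/d}=\min\big\{\|\theta\|^2:\ \theta\in\R^{n+1},\ P(\theta)=\xi\big\}.
\end{equation}
Up to a power, every such penalty is thus the ridge penalty of an overparameterized polynomial model. By comparison, linear networks without shared weights induce $\ell_p$ only when $2/p$ is an integer \citep{DKS}. This leaves one question: \textit{could the extra parameter in (i) and in Equation (\ref{eq:ridge}) be dropped?}

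It cannot in general. Let $n\ge2$ and $\Omega(\xi)=\|\xi\|_{2n}$. The set $\{\Omega=1\}$ is Zariski dense in a smooth hypersurface $X\subset\PP^n$ of degree $2n\ge n+1$. Such an $X$ carries a nonzero holomorphic $(n-1)$-form. A smooth projective ruled variety of dimension $n-1$ carries none, so no ruled variety of that dimension dominates $X$.

If Equation (\ref{eq:ridge}) held with $\theta\in\R^n$, for any polynomial map $P$ and any $d$, then $\{\Omega=1\}$ would lie in the image of the unit sphere of $\R^n$. A rational variety of dimension $n-1$ would dominate $X$, which is impossible.

Suppose next that $\{\Omega<1\}=\Phi(\R^n)$ with $\Phi$ regular. By \citet{H}, blow-ups with smooth centers over the indeterminacy locus turn $\Phi$ into a morphism $M'\to\PP^n$. Every point of $\{\Omega=1\}$ is a limit of values $\Phi(\theta)$ with $\|\theta\|\to\infty$. It is therefore the image of a point of $M'$ lying over $H_\infty$. These points of $M'$ lie on finitely many divisors, each exceptional or birational to $H_\infty$, and hence ruled. One of them would dominate $X$, which is again impossible. The dimension in (i) is also sharp for $n=1$. A bounded regular function on $\R$ has the same limit at both ends, so it attains its supremum or its infimum, and its image is not $(-1,1)$.

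Two neighboring problems are not settled here: sets with empty interior, and polynomial images of the whole space $\R^m$. Analytic paths do not suffice for either, since a circle is not a polynomial image of any ball, and a disc is not a polynomial image of any $\R^m$.

\begin{thebibliography}{11}

\bibitem[Bochnak et~al.(1998)]{BCR}
J.~Bochnak, M.~Coste, and M.-F. Roy.
\newblock \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem[Carbone and Fernando(2024)]{CF}
A.~Carbone and J.~F. Fernando.
\newblock Surjective Nash maps between semialgebraic sets.
\newblock \emph{Advances in Mathematics}, 438, 2024.

\bibitem[Dai et~al.(2021)]{DKS}
Z.~Dai, M.~Karzand, and N.~Srebro.
\newblock Representation costs of linear neural networks: analysis and design.
\newblock \emph{Advances in Neural Information Processing Systems}, 34, 2021.

\bibitem[Fernando(2014)]{F14}
J.~F. Fernando.
\newblock On the one dimensional polynomial and regular images of $\R^n$.
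\newblock \emph{Journal of Pure and Applied Algebra}, 218, 2014.

\bibitem[Fernando(2018)]{F18}
J.~F. Fernando.
\newblock On Nash images of Euclidean spaces.
\newblock \emph{Advances in Mathematics}, 331, 2018.

\bibitem[Fernando and Gamboa(2006)]{FG}
J.~F. Fernando and J.~M. Gamboa.
\newblock Polynomial and regular images of $\R^n$.
\newblock \emph{Israel Journal of Mathematics}, 153, 2006.

\bibitem[Fernando et~al.(2011)]{FGU}
J.~F. Fernando, J.~M. Gamboa, and C.~Ueno.
\newblock On convex polyhedra as regular images of $\R^n$.
\newblock \emph{Proceedings of the London Mathematical Society}, 103, 2011.

\bibitem[Fernando and Ueno(2023)]{FU}
J.~F. Fernando and C.~Ueno.
\newblock On polynomial images of a closed ball.
\newblock \emph{Journal of the Mathematical Society of Japan}, 75, 2023.

\bibitem[Hironaka(1964)]{H}
H.~Hironaka.
\newblock Resolution of singularities of an algebraic variety over a field of characteristic zero, I and II.
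\newblock \emph{Annals of Mathematics}, 79, 1964.

\bibitem[Kubjas et~al.(2017)]{KPS}
K.~Kubjas, P.~A. Parrilo, and B.~Sturmfels.
\newblock How to flatten a soccer ball.
\newblock In \emph{Homological and Computational Methods in Commutative Algebra}. Springer, 2017.

\bibitem[Thanasutives and Fukui(2024)]{TF}
P.~Thanasutives and K.~Fukui.
\newblock On uncertainty-penalized Bayesian information criterion.
\newblock arXiv:2404.16881, 2024.

\end{thebibliography}

\end{document}
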